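\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\vol}{vol}

\title[Recovering a density from one barcode]{Recovering a Planar Density from One Barcode of a Finely Rounded Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Draw $n$ points from a H\"older density on the plane with a finite first moment and a connected positivity set. Round them to a square grid of mesh at most $n^{-A}$, where $A$ is a large absolute constant. We show that, with probability tending to one, the Rips or \v{C}ech barcode of the rounded sample in degrees $0$ and $1$ determines a positive fraction of its points up to an isometry. Above any fixed positive level, this barcode also estimates the density up to an isometry, and its persistent homology in every degree, at the usual nonparametric rate up to logarithms. The same holds in all dimensions $d\ge2$ for rectangular grids with rationally independent squared spacings. On the line there is no consistent estimator. The main tool is arithmetic: the side lengths of a typical lattice polygon determine its side vectors up to a common orthogonal map.
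\end{abstract}

\maketitle

\section{Introduction}

There are two barcodes attached to a sampling problem. One belongs to the point cloud, and is computed from its Rips or \v{C}ech complex. The other belongs to the unknown density $f$, and records the topology of its superlevel sets. Bubenik and Kim \cite{BK} introduced the second, under the name of the \v{C}ech filtration of a density, as a population counterpart of the first. They estimated it in parametric families by estimating the parameter. Later nonparametric methods, such as \cite{BCKL,BMT}, also start from the observations themselves. This leaves a basic question: does the barcode of the sample know the barcode of the density?

The known limit theorems suggest that it does not. The laws of large numbers for sample barcodes and Betti numbers \cite{DP,GTT} involve $f$ only through the distribution of the random variable $f(X_1)$. This is the information carried by the Betti--$0$ function of \cite{BK}, and it does not even determine the number of modes. Vishwanath, Fukumizu, Kuriki and Sriperumbudur \cite{VFKS} study the resulting limits on inference.

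There is also a deterministic inverse problem, surveyed in \cite{OS}. Many point clouds share a barcode. On the positive side, Solomon, Wagner and Bendich \cite{SWB} recover a cloud from the barcodes of many labelled subsets. Beers, Harrington, Leygonie, Lim and Theran \cite{BHLLT} show that one Rips barcode determines a generic cloud whose graph of critical edges is globally rigid. Their criterion does not tell us what happens for a large random sample.

Our aim is to answer the question for data recorded with finitely many digits. Call a lattice $\Lambda\subset\R^d$, $d\geq2$, \emph{admissible} if either
\begin{itemize}
\item $d=2$ and $\Lambda=\Z^2$, or
\item $\Lambda=a_1\Z\times\dots\times a_d\Z$, with $a_1^2,\dots,a_d^2$ linearly independent over $\Q$.
\end{itemize}
The first case is the main one. Write $\beta_i^\tau(g)$ for the Betti--$i$ barcode of the sets $\{g\ge t\}$, $t>\tau$, and $d_B$ for the bottleneck distance. The constant $\theta_*>0$ below is defined in Section~\ref{sec:homog}. It depends only on $d$ and the filtration.

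\begin{thm}\label{thm:main}
Fix an admissible lattice $\Lambda\subset\R^d$, either the Rips or the \v{C}ech filtration, and $0<c<\theta_*$. There are constants $A$ and $b$, depending only on $c$, $d$ and the filtration, with the following property.

Let $f$ be an $\alpha$-H\"older density on $\R^d$, $0<\alpha\le1$, with a finite first moment and with $\{f>0\}$ connected. Round each point of a sample of size $n$ to the nearest point of $\delta\Lambda$, where $0<\delta=\delta_n\le n^{-A}$. From the Betti--$0$ and Betti--$1$ barcodes of the rounded sample, given $\delta\Lambda$ and $\alpha$, one can construct a finite set $\hat Y\subset\R^d$ and a function $\hat f$ such that the following holds. For each fixed $\tau>0$, with probability tending to one, there is an isometry $T$ of $\R^d$ for which
\begin{enumerate}
\item[(a)] $T(\hat Y)$ is a subset of the rounded sample with at least $cn$ points;
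\item[(b)] $\|\max(\hat f,\tau)-\max(f\circ T,\tau)\|_\infty\le n^{-\alpha/(2\alpha+d)}(\log n)^b$;
\item[(c)] $d_B(\beta_i^\tau(\hat f),\beta_i^\tau(f))\le n^{-\alpha/(2\alpha+d)}(\log n)^b$ for all $i$.
\end{enumerate}
If $\Lambda=\Z^2$ and $1/\delta$ is bounded by a power of $n$, then with probability tending to one $\hat Y$ is computed in polynomial time from $O(\log n)$ digits of each endpoint.
\end{thm}

Apart from the logarithm, the rate in (b) is the optimal rate for estimating a H\"older density from the sample itself \cite{Tsy}. We also prove two limitations. If $\delta=n^{-\gamma}$ with $\frac12<\gamma<\frac34$, then (a) fails for the planar Rips barcode and compactly supported densities (Proposition~\ref{prop:coarse}). On the line, however fine the grid, the barcode of the sample gives no consistent estimator of the barcode of the density (Proposition~\ref{prop:line}).

Rounding is essential to the proof. We make no claim for unrounded samples, or for $\Z^d$ with $d\ge3$. The exponent $A$ that we obtain is very large, so the construction is not a practical algorithm.

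The idea is as follows. The barcode lists, without labels, the edge lengths of a sparse graph on the sample. A real polygon with more than three sides can be flexed, but a typical lattice polygon cannot be moved to another lattice polygon with the same sides, except by an isometry. So the lengths reveal the short cycles of the graph and the angles between their edges. This allows us to replace rigidity by $3$-connectivity, which we can establish in every dimension $d\ge2$.

The closest precedent for this step is one-dimensional. Gortler, Theran and Thurston \cite{GTT2} recover a $3$-connected graph on the line from generic unlabelled lengths, using its cycles and a theorem of Whitney. Connelly, Gortler and Theran \cite{CGT} do so for random integer positions. We borrow their strategy of finding the cycles first.

The paper is arranged as follows. Section~\ref{sec:back} fixes notation. Section~\ref{sec:lattice} treats lattice polygons and shows which parts of a lattice point cloud can be read from its barcode. Section~\ref{sec:random} shows that in a random sample these parts join up over long distances. In Section~\ref{sec:est} we construct the estimators, prove Theorem~\ref{thm:main}, and establish the two limitations.

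\section{Background and notation}\label{sec:back}

\subsection{Statistics}

A \emph{sample} $X=\{X_1,\dots,X_n\}$ consists of independent points with density $f$. Until Section~\ref{sec:coarse}, $f$ is as in Theorem~\ref{thm:main}. Such a density is bounded and vanishes at infinity. We write $B(z,r)$ for the closed ball.

An event has \emph{overwhelming probability} if it fails with probability $O(n^{-a})$ for every $a$. The sample is a Poisson process of intensity $nf$ conditioned on an event of probability of order $n^{-1/2}$. So it suffices to prove such statements for the Poisson process. We use the Mecke formula \cite{LP} to compute expected sums over its points.

\subsection{Topology}

Homology is taken over a field. A simplex enters the Rips filtration at its diameter, and the \v{C}ech filtration at the radius of its smallest enclosing ball.

For a locally finite set in $\R^d$ we define a graph $G$, drawn with straight edges. In the Rips case, $xy$ is an edge if no third point $z$ satisfies $\max(|z-x|,|z-y|)\le|x-y|$. In the \v{C}ech case, $xy$ is an edge if no third point lies in the closed ball with diameter $xy$. These are the relative neighborhood graph and the Gabriel graph. In both cases the open ball whose diameter is an edge contains no point of the set. The next fact is known; for the Rips case compare \cite{KMRT}.

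\begin{lemma}\label{lem:read}
For a finite set with distinct pairwise distances, the finite deaths in degree $0$ together with the births in degree $1$ are exactly the edge lengths of $G$ in the Rips case, and the half-lengths in the \v{C}ech case.
\end{lemma}

\begin{proof}
Let $K_r$ and $K_{r-}$ be the complexes at and just before $r>0$. By the exact sequence of the pair, the number of such endpoints equal to $r$ is $\dim H_1(K_r,K_{r-})$. At most one edge enters at $r$. The dimension is one if an edge enters and lies in no triangle of $K_r$, and is zero otherwise. This condition on the edge is the definition of $G$.
\end{proof}

For continuous $g,g'$ vanishing at infinity and $\tau>0$, the stability theorem \cite{CEH,CSGO} gives
\begin{equation}\label{eq:stab}
d_B(\beta_i^\tau(g),\beta_i^\tau(g'))\le\|\max(g,\tau)-\max(g',\tau)\|_\infty .
\end{equation}
For $i\geq1$, the substitution $r=1/t$ turns $\beta_i^\tau(f)$ into the part $r<1/\tau$ of the \v{C}ech barcode of $f$ in the sense of \cite{BK}.

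\subsection{Graphs}

A \emph{frame} is a subdivision of a finite simple $3$-connected graph. Its vertices of degree at least three are its \emph{nodes}, and the subdivided edges are its \emph{threads}. A set $S$ of vertices of a graph is \emph{inseparable} if, after any two or fewer vertices are deleted, the rest of $S$ lies in one component. A vertex $x$ in a ball $B$ has a \emph{tripod out of $B$} if there are three paths in $G$ from $x$ to vertices outside $B$, disjoint except at $x$.

\begin{defn}
An \emph{$m$-patch} is a set of at least $d+2$ nodes of a frame in $G$ with at most $m$ vertices. Two patches are \emph{adjacent} if they share at least $d+1$ points. An \emph{$m$-cluster} is a connected component of the family of $m$-patches under adjacency. Its \emph{points} are those of its patches.
\end{defn}

Part (i) below is a standard consequence of Tutte's decomposition of a graph into $3$-connected pieces. We give a direct proof.

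\begin{lemma}\label{lem:insep}
\begin{enumerate}
\item[(i)] A set $S$ of at least $d+2$ vertices which is inseparable in a subgraph $J\subset G$ with at most $m$ vertices is an $m$-patch.
\item[(ii)] Let $Y$ be the union of a connected family of patches. If $Y$ has three points outside a ball $B$, then every point of $Y\cap B$ has a tripod out of $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We show, by induction on the number of vertices, that any finite graph $J$ in which $S$ is inseparable contains a frame whose nodes include $S$. If $J$ is $3$-connected we are done. Otherwise some set $U$ of at most two vertices disconnects $J$, and some component $K$ of $J-U$ misses $S$. Delete $K$. If $K$ had two neighbors and they are not adjacent, join them by a new edge. Paths through $K$ can be rerouted, so $S$ is still inseparable. In the frame given by induction, replace the new edge, if it is used, by a path through $K$.

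(ii) Two nodes of a frame are joined by three internally disjoint paths, so patches are inseparable in $G$. Adjacent patches share at least three points, so $Y$ is inseparable. Hence no two other vertices separate a point of $Y\cap B$ from the outside of $B$. Apply Menger's theorem.
\end{proof}

\begin{lemma}\label{lem:whitney}
Let $H$ be a frame, and let $J$ be a graph without isolated vertices on the same edge set. If the same sets of edges form cycles in both graphs, then $J$ is obtained from $H$ by reordering the edges within each thread.
\end{lemma}

\begin{proof}
By Whitney's $2$-isomorphism theorem \cite{Whi}, $J$ is obtained from the $2$-connected graph $H$ by a sequence of twists about separating pairs of vertices. In a frame the nodes are inseparable and no two threads have the same ends. So one side of any such separation is a subpath of a thread, and the twist reverses that subpath.
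\end{proof}

\section{Barcodes of lattice point clouds}\label{sec:lattice}

Throughout this section $\Lambda$ is admissible.

\subsection{Lattice polygons}

Call a subset of $\Lambda^j$ \emph{negligible} if it has $O(N^{dj-1/3})$ elements whose entries all have norm at most $N$. Call a nonempty list of lengths \emph{closable} if there are vectors of $\Lambda$ with these lengths and with sum zero. A \emph{polygon} is a tuple $(v_1,\dots,v_j)\in\Lambda^j$ with $j\ge3$ and sum zero. We identify it with $(v_1,\dots,v_{j-1})\in\Lambda^{j-1}$. It is \emph{ambiguous} if there is a polygon $(w_1,\dots,w_j)$ with $|w_i|=|v_i|$ for all $i$, and $w_i\cdot w_k\ne v_i\cdot v_k$ for some $i,k$.

\begin{prop}\label{prop:arith}
For fixed $j$, the following sets are negligible:
\begin{enumerate}
\item[(i)] the tuples in $\Lambda^j$ whose lengths are closable;
\item[(ii)] the ambiguous polygons with $j$ sides.
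\end{enumerate}
\end{prop}

\begin{proof}
For every $\varepsilon>0$ there are $O(N^\varepsilon)$ lattice vectors of any given length at most $N$. For $\Z^2$ this is the divisor bound for sums of two squares. For the other admissible lattices, the length determines each coordinate up to sign.

(i) Suppose that $|w_i|=|v_i|$ and $\sum w_i=0$. Given $v_1,\dots,v_{j-1}$, there are $O(N^{(j-1)\varepsilon})$ choices of $w_1,\dots,w_{j-1}$. These determine $|v_j|$. The total count is $O(N^{d(j-1)+j\varepsilon})$.

(ii) First let the squared spacings be rationally independent. Each coordinate of $w_i$ is then that of $v_i$ multiplied by a sign. If the polygon is ambiguous, then in some coordinate these signs are not all equal. In that coordinate a proper nonempty subsum of the $v_i$ vanishes. This is a nontrivial linear condition on $\Lambda^{j-1}$, and it has $O(N^{d(j-1)-1})$ solutions.

Now let $\Lambda=\Z^2$. Changing $N$ by a constant factor, we may assume that all sides have length at most $N$. By symmetry assume $w_1\cdot w_2\ne v_1\cdot v_2$. There are $O(N^{(2+\varepsilon)(j-2)})$ choices of the pairs $(v_i,w_i)$, $i\geq3$. They determine
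\[
 x=v_1+v_2,\qquad y=w_1+w_2,
\]
and our assumption says that $|x|\ne|y|$. It suffices to show that $O(N^{3/2})$ choices of $(v_1,w_1)$ remain.

From $|v_1|=|w_1|$ and $|x-v_1|=|y-w_1|$ we get
\begin{equation}\label{eq:lin}
2x\cdot v_1-2y\cdot w_1=|x|^2-|y|^2\ne0 .
\end{equation}
The integer vectors $v_1+w_1$ and $v_1-w_1$ are orthogonal, and by \eqref{eq:lin} they are not both zero. Hence
\[
v_1+w_1=q_1p,\qquad v_1-w_1=q_2p^\perp,
\]
where $p\in\Z^2$ is primitive, $p^\perp$ is its rotation by a right angle, and $q=(q_1,q_2)\in\Z^2\setminus\{0\}$. Moreover $|p||q|=2|v_1|\le2N$. Equation \eqref{eq:lin} becomes
\[
q_1\,(x-y)\cdot p+q_2\,(x+y)\cdot p^\perp=|x|^2-|y|^2 .
\]
The left side is bilinear in $p$ and $q$, and the right side is nonzero. One of $p,q$ has norm at most $\sqrt{2N}$. Once it is fixed, say equal to $z$, the other is confined to a line and has norm at most $2N/|z|$. So the number of choices is at most
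\[
2\sum_{z\in\Z^2,\ 0<|z|\le\sqrt{2N}}\Bigl(\frac{4N}{|z|}+1\Bigr)=O(N^{3/2}).\qedhere
\]
\end{proof}

\subsection{Reading clusters from a barcode}

\begin{defn}
Let $M\ge d+1$. A list of $n$ points of $\Lambda$ is \emph{$M$-regular} if, in the complete graph on the list,
\begin{enumerate}
\item[(R1)] no nonempty forest with at most $M$ edges has closable lengths;
\item[(R2)] no cycle with at most $M$ edges is an ambiguous polygon;
\item[(R3)] no $d+1$ vertices are affinely dependent.
\end{enumerate}
\end{defn}

Condition (R1) for one and two edges says that the points are distinct and that their pairwise distances are distinct.

\begin{prop}\label{prop:decode}
Suppose that a point cloud in $\Lambda$ is $m^2$-regular. Then its barcodes in degrees $0$ and $1$ determine the points of each $m$-cluster up to an isometry. For each $k\le m$ they also determine which of its patches are $k$-patches, and where these lie in the cluster.
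\end{prop}

\begin{proof}
Lemma~\ref{lem:read} gives the edge lengths of $G$. They are distinct, so we use them as names for the edges. By (R1), a set of at most $m^2$ edges contains a cycle if and only if it has a closable subset. We therefore know which sets of at most $m^2$ edges are cycles.

Run through all abstract frames $H$ with at most $m$ vertices whose edges are named by distinct edges of $G$. Let $J\subset G$ be the subgraph formed by those edges, and keep $H$ if it has the same cycles as $J$. Every frame in $G$ with at most $m$ vertices is kept. By Lemma~\ref{lem:whitney}, for each $H$ that is kept, $J$ is a frame with the same number of vertices, differing from $H$ only in the order of the edges within threads.

Orient each thread, in the same way in $H$ and in $J$. The two graphs then have the same signed cycles. Let $v_e$ be the true vector of the oriented edge $e$. These vectors sum to zero around the cycles of $H$, so there is a map from the vertices of $H$ to $\Lambda$ that gives every edge its prescribed length. Find any such map by a finite search, and let $w_e$ be its edge vectors.

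Any two edges $e,e'$ lie on a common cycle of $J$. Around that cycle the $v$'s and the $w$'s both sum to zero, with the same signs. By (R2), $w_e\cdot w_{e'}=v_e\cdot v_{e'}$. Hence one orthogonal map carries every $w_e$ to $v_e$. The sum of the vectors along a thread does not depend on their order. So we have placed the nodes of $H$ congruently to those of $J$. Taking subsets, we obtain a congruent copy of every $k$-patch, $k\le m$, and of nothing else.

Since all distances in the cloud are distinct, comparing distances shows which pairs two patches have in common. If they share at least three points, this identifies the shared points individually. By (R3), $d+1$ shared points determine the relative position of the two patches. Thus each cluster can be assembled.
\end{proof}

Suppose that $\Lambda=\Z^2$, that the points have norm at most $N$, and that $m$ is fixed. Then this procedure takes time polynomial in $n$ and $N$. It uses only the squared lengths, which are integers at most $4N^2$. So it needs only $O(\log N)$ digits of each endpoint.

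\begin{lemma}\label{lem:round}
For every $M\geq d+1$ there is $A=A(M,d)$ such that, if $0<\delta\le n^{-A}$, the following holds with probability tending to one. The rounded sample, divided by $\delta$, is $M$-regular and lies in $B(0,2n^2/\delta)$. Its graph $G$, as a graph on $\{1,\dots,n\}$, equals that of the unrounded sample.
\end{lemma}

\begin{proof}
By Markov's inequality we may assume that $|X_i|\le n^2$ for all $i$. Put $N=2n^2/\delta$. Each lattice point is hit by a given $X_i$ with probability $O((n^2/N)^d)$. So the probability that some $j$ sample points with distinct indices form an element of a given negligible set is
\[
O(n^{j+2dj}N^{-1/3}).
\]
A placement of a forest is specified by one root in each component together with its edge vectors. A placement of a cycle is specified by a root and a polygon. Hence the failures of (R1) and (R2) are negligible by Proposition~\ref{prop:arith}. The failures of (R3) are zeros of a nonzero polynomial, so they are negligible as well. There are finitely many types of failure, each with $j\le2M$. This gives regularity when $A$ is large.

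The graph $G$ is determined by the signs of $|x-y|^2-|x-z|^2$ and $(x-z)\cdot(y-z)$ on triples of points. Rounding changes these quantities by $O(n^2\delta)$. Each is a quadratic in the first coordinate of $z$ with leading coefficient $\pm1$. So it is that close to zero with probability $O(n^{2d-1}\delta^{1/2})$. Now sum over the $O(n^3)$ triples.
\end{proof}

\section{Clusters in a random sample}\label{sec:random}

Patches and clusters depend only on the abstract graph $G$. In view of Lemma~\ref{lem:round}, we work in this section with unrounded points. Their pairwise distances are almost surely distinct.

\subsection{Good locations}

For a large constant $R$, put
\[
s=R^{1/(d+2)},\qquad \rho=\frac{R}{100d},\qquad \nu=\Bigl\lfloor\frac{\rho}{6s}\Bigr\rfloor,\qquad m(R)=\lceil3\vol B(0,12R)\rceil .
\]
A \emph{descending chain} is a sequence of distinct points whose successive distances strictly decrease. Their use to control proximity graphs is well established; see \cite{DL}.

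\begin{defn}
The origin is \emph{$R$-good} for a configuration if
\begin{enumerate}
\item[(G1)] every open ball of radius $s$ inside $B(0,12R)$ contains a point;
\item[(G2)] $B(0,12R)$ contains no descending chain with $\nu$ steps, all of length at most $3s$;
\item[(G3)] $B(0,12R)$ contains at most $m(R)$ points.
\end{enumerate}
Let $S_0$ be the set of points in $B(0,R)$ that have a tripod out of $B(0,4R)$. For a location $z$ with a given unit of length $u(z)$, define goodness and $S_z$ by translating and rescaling.
\end{defn}

\begin{lemma}\label{lem:goodprob}
For a Poisson process with intensity between $\frac12$ and $2$ on $B(0,12R)$, the origin is $R$-good with probability tending to one as $R\to\infty$, uniformly in the intensity. This remains true, uniformly, if one point is added at a fixed position.
\end{lemma}

\begin{proof}
Condition (G1) fails with probability $O(R^de^{-c's^d})$ for some $c'>0$. Condition (G3) follows from Chebyshev's inequality. The expected number of descending chains in the ball with $k$ steps of length at most $3s$ is at most
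\[
2\vol B(0,12R)\,\frac{(2\vol B(0,3s))^k}{k!}.
\]
Since $\nu$ has order $s^{d+1}$, this tends to zero for $k=\lfloor\nu/3\rfloor$. A chain with $\nu$ steps contains one with $k$ steps that avoids the added point.
\end{proof}

\begin{lemma}\label{lem:local}
Let $R$ be large and the origin $R$-good. Then every edge of $G$ meeting $B(0,10R)$ has length at most $2s$. If $\gamma$ is a curve in $B(0,10R)$ and $x,y$ are points of the configuration within $s$ of its two ends, then $G$ has a path from $x$ to $y$ whose vertices are within $\rho$ of $\gamma$.
\end{lemma}

\begin{proof}
The empty ball whose diameter is a longer edge would contain an open ball of radius $s$ inside $B(0,12R)$. This contradicts (G1).

By (G1) we can pass from $x$ to $y$ through points within $s$ of $\gamma$, in steps of length at most $3s$. Consider one such step $\{x',y'\}$. If a pair $\{p,q\}$ is not an edge, there is a point $z$ with $|p-z|,|z-q|<|p-q|$. Replace the pair by $\{p,z\}$ and $\{z,q\}$, and repeat.

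We claim that each member of a pair $\{p,q\}$ arising in this way is the end of a descending chain from $x'$ or $y'$ with all steps in $[|p-q|,3s]$. Initially we use chains with no steps. For the new pair $\{p,z\}$, keep the chain to $p$. To reach $z$, extend that chain by one step, or truncate it if it already visits $z$. The pair $\{z,q\}$ is treated in the same way.

By (G2) these chains have fewer than $\nu$ steps, so all the points that arise are within $\rho/2$ of $x'$ or $y'$. There are finitely many such points and the lengths decrease, so the replacements stop. The result is a walk in $G$ within $\rho/2+s\le\rho$ of $\gamma$. Concatenate the walks and erase loops.
\end{proof}

\begin{lemma}\label{lem:patch}
Let $R$ be large. If $z$ is $R$-good, then $S_z$ is an $m(R)$-patch. If $z'$ is also $R$-good, $|z-z'|\le Ru(z)/2$, and $0.9\le u(z')/u(z)\le1.1$, then $S_z$ and $S_{z'}$ are adjacent.
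\end{lemma}

\begin{proof}
Take $z=0$ and $u(z)=1$. Let $a\in B(0,R/4)$. Draw three coplanar rays from $a$, at angles of $120^\circ$, as far as the sphere of radius $10R$. Lemma~\ref{lem:local} gives three paths, one within $\rho$ of each ray, from a common point near $a$ to points $y_1,y_2,y_3$ near the ends of the rays. Two of these paths can meet only in $B(a,2\rho)$.

The $y_i$ are leaves of any spanning tree of the union of the paths. So the tree has a vertex $x$ of degree at least three, joined to them by paths that are disjoint except at $x$. Having degree at least three, $x$ lies on two of the original paths. Therefore $|x-a|\le2\rho$.

Do this for $d+2$ equally spaced points $a$ on a diameter of $B(0,R/4)$. We obtain $d+2$ distinct points. They lie in both $B(0,R)$ and $B(z',Ru(z'))$, and they have tripods out of $B(0,9R)$, which contains $B(z',4Ru(z'))$. So they belong to $S_z\cap S_{z'}$.

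By (G3) and Lemma~\ref{lem:insep}(i), it remains to show that $S_0$ is inseparable in the subgraph induced on $B(0,5R)$. Delete at most two vertices, and let $x,y\in S_0$ survive. Choose a sphere about $0$, with radius in $[2R,3R]$, at distance more than $\rho$ from the deleted vertices. One path of the tripod of $x$ survives. Before it leaves $B(0,4R)$ it has a vertex within $s$ of the sphere. The same is true for $y$. The sphere is path-connected because $d\ge2$. So Lemma~\ref{lem:local} joins these two vertices by a path within $\rho$ of the sphere, and this path avoids the deleted vertices.
\end{proof}

\subsection{Constant intensity}\label{sec:homog}

Add the origin to a Poisson process of unit intensity on $\R^d$. Let
\[
\theta_*=\lim_{r\to\infty}P\bigl(0\text{ has a tripod out of }B(0,r)\bigr),
\]
and let $\theta(m)$ be the probability that $0$ belongs to an $m$-cluster with infinitely many points.

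\begin{lemma}\label{lem:theta}
We have $\theta_*>0$, and $\theta(m)\to\theta_*$ as $m\to\infty$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:insep}(ii) gives $\theta(m)\le\theta_*$, and $\theta(m)$ is nondecreasing. Take $u=1$ and consider the sites of $\frac R2\Z^d$. Their goodness has a range of dependence which, in lattice steps, is bounded independently of $R$. By the theorem of Liggett, Schonmann and Stacey \cite{LSS}, such a field dominates independent site percolation with a parameter tending to one as its marginals tend to one. By Lemma~\ref{lem:goodprob}, the origin therefore starts an infinite path of good sites with probability tending to one as $R\to\infty$. This holds with or without the added point.

By Lemma~\ref{lem:patch}, the patches along this path belong to one infinite $m(R)$-cluster. The added point lies in $S_0$ whenever it has a tripod out of $B(0,4R)$. Hence $\theta(m(R))\ge\theta_*-o(1)$. Without the added point, an infinite cluster exists with positive probability for large $R$. The Mecke formula then gives $\theta(m(R))>0$.
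\end{proof}

\subsection{General densities}

Return to the sample from $f$, and put $u(z)=(nf(z))^{-1/d}$. Fix a compact connected set $\Omega\subset\{f>0\}$. Choose $\eta>0$ so that $0.99\le f/f(y)\le1.01$ on the cube of side $30\eta$ centered at each $y\in\Omega$. Put $\ell_n=n^{-1/d}\log^2n$.

\begin{lemma}\label{lem:backbone}
There is $R_0=R_0(d)$ such that, for each $R\ge R_0$, the following holds with overwhelming probability. There is an $m(R)$-cluster $\Gamma$ such that every curve of diameter at least $\ell_n$, contained in a ball $B(x,\eta)$ with $x\in\Omega$, passes within $Ru(z)/10$ of an $R$-good location $z$ with $S_z\in\Gamma$.
\end{lemma}

\begin{proof}
We use the Poisson process. Fix $y\in\Omega$. Consider the box of sites formed by a cubical grid of spacing $Ru(y)/(10\sqrt d)$ in the cube of side $22\eta$ centered at $y$. Call two sites \emph{$*$-adjacent} if they differ by at most one step in each coordinate. The range of dependence of goodness, in lattice steps, is bounded in terms of $d$.

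Let $p$ bound the probability that a site is bad. A self-avoiding $*$-path with $k$ sites contains at least $k/D$ independent ones, where $D=D(d)$. So the probability that a given site starts such a path of bad sites is at most $(3^dp^{1/D})^k$. By Lemma~\ref{lem:goodprob} we can choose $R_0$ to make this at most $e^{-k}$. There are $O(n)$ sites. Thus, with overwhelming probability, every $*$-connected set of bad sites has diameter at most $\log^{3/2}n$ steps in each coordinate.

On this event we claim:
\begin{quote}
$(*)$ For any two curves in $B(y,10\eta)$ of diameter at least $\ell_n$, there is a nearest-neighbor path of good sites starting within $Ru(y)/20$ of the first curve and ending within $Ru(y)/20$ of the second.
\end{quote}
We use the cycle space argument of Tim\'ar \cite{Tim}. Let $E,E'$ be the sets of sites whose closed grid cells meet the two curves. Both are connected. Add a vertex $a$ joined to all of $E$ and a vertex $a'$ joined to all of $E'$. Modulo two, the cycles of the enlarged graph are generated by unit squares and by triangles at $a$ and $a'$.

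If $(*)$ fails, there is a minimal set $\Pi$ of bad sites separating $a$ from $a'$. Suppose that $\Pi$ splits into nonempty sets $\Pi_1,\Pi_2$ with no $*$-adjacency between them. Let $K$ be the component of $a$ after $\Pi$ is deleted. Each generating cycle meets at most one $\Pi_i$, so it has an even number of edges between $K$ and $\Pi_1$. By minimality there are paths $P_i$ from $a$ to $a'$ that meet $\Pi$ only in $\Pi_i$. Then $P_1+P_2$ lies in the cycle space and has an odd number of such edges, a contradiction.

So $\Pi$ is $*$-connected, and it lies in a sub-box with sides of at most $\log^{3/2}n$ steps. The complement of this sub-box is connected, as $d\ge2$. It meets both $E$ and $E'$, whose diameters are at least of order $\log^2n$ steps. This contradicts the choice of $\Pi$, and proves $(*)$.

Now let $y$ range over a finite $\eta$-net of $\Omega$. Apply $(*)$ to a curve in $B(y,\eta/2)$ and a curve outside $B(y,3\eta)$, and stop the resulting path when it leaves $B(y,2\eta)$. This gives a polygonal curve $\gamma_y\subset B(y,3\eta)$ of diameter at least $\eta$ with good vertices. By Lemma~\ref{lem:patch}, their patches lie in one cluster.

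If $|y-y'|\le3\eta$, then $(*)$ for $\gamma_y$ and $\gamma_{y'}$, with Lemma~\ref{lem:patch}, shows that the two clusters coincide. Since $\Omega$ is connected, all the net points give the same cluster $\Gamma$. Finally, apply $(*)$ to the given curve and to $\gamma_y$, for a net point $y$ within $\eta$ of $x$.
\end{proof}

\section{Statistical estimation of the Betti barcodes}\label{sec:est}

\subsection{The estimators}

We use two patch sizes. The smaller selects points by a local rule that is invariant under scaling, and the larger places the selected points relative to one another.

By Lemma~\ref{lem:theta}, choose $m$ with $\theta:=\theta(m)>c$. Next choose $R\ge R_0$ so large that $2ms\le R/2$ and $m':=m(R)\ge m$. Let $A$ be given by Lemma~\ref{lem:round} for $M=(m')^2$. None of these choices depends on $f$.

Put $L=\lceil\log^{3d}n\rceil$. Call an $m$-cluster \emph{large} if it has at least $L$ points, and call a point \emph{marked} if it belongs to a large $m$-cluster. Let $\theta_n\ge\theta$ be the probability that the origin is marked in the setting of Section~\ref{sec:homog}.

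Every $m$-cluster is contained in one $m'$-cluster. In each $m'$-cluster take all the points of its large $m$-clusters. Let $\hat Y$ be the largest of these sets, in the coordinates supplied by Proposition~\ref{prop:decode}, multiplied by $\delta$. (If the procedure fails, let $\hat Y$ be empty.) Fix a radial Lipschitz probability density $K$ supported in $B(0,1)$, and define
\begin{equation}\label{eq:est}
\hat f(z)=\frac1{n\theta_nh^d}\sum_{x\in\hat Y}K\Bigl(\frac{z-x}h\Bigr),\qquad h=n^{-1/(2\alpha+d)} .
\end{equation}

In the next two lemmas the sample is unrounded. Put $r_n=n^{-1/d}\log^{3d+2}n$. Let $\xi(x)$ be the indicator that $x$ is marked in the graph of the smaller configuration $X\cap B(x,r_n)$.

\begin{lemma}\label{lem:marked}
With overwhelming probability, a sample point $x\in\Omega$ is marked if and only if $\xi(x)=1$, and all large $m$-clusters with a point in $\Omega$ are contained in one $m'$-cluster.
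\end{lemma}

\begin{proof}
Put $e_n=n^{-1/d}\log n$. Poisson tail bounds and a union bound over a grid show the following, with overwhelming probability. In a fixed neighborhood of $\Omega$, every open ball of radius $e_n/2$ contains a point, and every ball of radius $\ell_n$ contains fewer than $L$ points.

Let $x\in\Omega$ be a sample point. As in Lemma~\ref{lem:local}, the edges with an end in $B(x,r_n/2)$ have length at most $e_n$. This holds for both $X$ and $X\cap B(x,r_n)$, so these edges are the same in the two graphs.

Suppose that $x$ lies in a large cluster of either graph. Start from a patch of that cluster containing $x$, and add adjacent patches one at a time until their union $Y$ has at least $L$ points. Then $|Y|<L+m$. Choose for each of these patches a frame with at most $m$ vertices. The union of the frames is connected and lies within graph distance $m(L+m+1)$ of $x$. Since $Le_n=o(r_n)$, it lies in $B(x,r_n/2)$ and belongs to both graphs. This proves the first assertion.

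The union of the frames is traced by a curve, which has diameter at least $\ell_n$ because $|Y|\ge L$. By Lemma~\ref{lem:backbone}, one of the frames passes within $Ru(z)/10$ of an $R$-good location $z$ with $S_z\in\Gamma$. By Lemma~\ref{lem:local} and the inequality $2ms\le R/2$, this frame lies in $B(z,Ru(z))$.

By (G3), $Y$ has at least $L-m'\ge3$ points outside $B(z,4Ru(z))$. So Lemma~\ref{lem:insep}(ii) shows that the patch of this frame is contained in $S_z$. It is therefore adjacent to $S_z$, and the whole $m$-cluster is contained in $\Gamma$.
\end{proof}

Let $F$ be defined as in \eqref{eq:est}, with the sum taken over all marked points of $X$.

\begin{lemma}\label{lem:rate}
Let $\Omega_0$ be a compact subset of the interior of $\Omega$. There is $b_0=b_0(d)$ such that, with overwhelming probability,
\[
\sup_{z\in\Omega_0}|F(z)-f(z)|\le h^\alpha(\log n)^{b_0}.
\]
\end{lemma}

\begin{proof}
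We use the Poisson process. By Lemma~\ref{lem:marked} we may replace the marks by $\xi$; call the resulting function $\tilde F$.

On $B(x,r_n)$, the Poisson processes of intensities $nf$ and $nf(x)$ are at total variation distance $O(nr_n^{d+\alpha})$. Consider the process of constant intensity $nf(x)$ on $\R^d$, with $x$ added. By scaling, $x$ is marked with probability $\theta_n$. By the preceding proof, its mark agrees with $\xi(x)$ with overwhelming probability, uniformly for $x\in\Omega$. The Mecke formula now gives, uniformly on $\Omega_0$,
\[
E\tilde F(z)=f(z)+O(h^\alpha)+O(nr_n^{d+\alpha})=f(z)+O(h^\alpha).
\]

Split the sum defining $\tilde F(z)$ according to a tiling by cubes of side $r_n$. There are $O((h/r_n)^d)$ terms. They fall into $3^d$ classes, each consisting of independent variables. With overwhelming probability each cube contains $O(nr_n^d)$ points. So we may truncate each term at a constant multiple of $(r_n/h)^d$, changing the mean by less than any power of $1/n$. Hoeffding's inequality in each class gives
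\[
|\tilde F(z)-E\tilde F(z)|\le(r_n/h)^{d/2}\log n
=h^\alpha(\log n)^{1+d(3d+2)/2}
\]
with overwhelming probability. When there are at most $2n$ points, $\tilde F$ has Lipschitz constant $O(h^{-d-1})$. A union bound over a net of polynomial size completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\tau>0$. Choose a compact set $\Omega_0\subset\{f>0\}$ containing $\{f\ge\theta\tau/2\}$, so large that
\[
\theta\int_{\Omega_0}f>\max\Bigl(c,\ 1-\int_{\Omega_0}f\Bigr).
\]
Since $\{f>0\}$ is open and connected, it contains a compact connected set $\Omega$ with $\Omega_0$ in its interior. With probability tending to one, the conclusions of Lemmas~\ref{lem:round}, \ref{lem:marked} and \ref{lem:rate} all hold. Proposition~\ref{prop:decode} then gives an isometry $T$ carrying $\hat Y$ onto the corresponding subset of the rounded sample.

The number of marked points in $\Omega$ is at least
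\[
n\theta_n\int_{\Omega_0}F\ \ge\ n\Bigl(\theta\int_{\Omega_0}f-o(1)\Bigr).
\]
By Lemma~\ref{lem:marked}, these points all come from one $m'$-cluster. The large $m$-clusters in any other $m'$-cluster have no point in $\Omega$. By the law of large numbers and the choice of $\Omega_0$, they have fewer points in total. So $T(\hat Y)$ consists of roundings of marked points, and includes the roundings of all marked points in $\Omega$. This proves (a).

Rounding changes the kernel sum by $O(\delta h^{-d-1})=o(h^\alpha)$. Since $K$ is radial, Lemma~\ref{lem:rate} bounds $|\hat f\circ T^{-1}-f|$ on $\Omega_0$ as required, with $b=b_0+1$.

Everywhere, $\hat f\circ T^{-1}$ is at most $1/\theta$ times the ordinary kernel estimator, plus $o(1)$. That estimator converges to $f$ uniformly in probability, because $f$ is uniformly continuous and $nh^d/\log n\to\infty$ \cite{GG}. Hence, with probability tending to one, both $\hat f\circ T^{-1}$ and $f$ are below $\tau$ outside $\Omega_0$. This proves (b), and (c) follows from \eqref{eq:stab}.

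The statement on computation follows from the paragraph after Proposition~\ref{prop:decode}, with $N=2n^2/\delta$.
\end{proof}

\subsection{Coarse grids}\label{sec:coarse}

Neighboring points of a planar sample are about $n^{-1/2}$ apart. For reconstruction it is not enough that the grid be finer than this by a small power of $n$.

\begin{prop}\label{prop:coarse}
Let $f$ be a continuous density on $\R^2$ with compact support, let $c>0$, and round the sample to $\delta\Z^2$, where $\delta=n^{-\gamma}$ and $\frac12<\gamma<\frac34$. For any rule based on the Rips barcodes in degrees $0$ and $1$, the probability of returning a congruent copy of at least $cn$ distinct rounded points tends to zero.
\end{prop}

\begin{proof}
Put $\varepsilon=n^{-1/2}\log n$. Perturb the set of rounded points by an arbitrarily small amount to make its distances distinct. Two edges of $G$ at a vertex then make an angle greater than $60^\circ$, so the degrees are at most six. By Lemma~\ref{lem:read} there are $O(n)$ bars.

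On any compact subset of $\{f>0\}$, all edges have length at most $\varepsilon$ with probability tending to one. So in probability only $o(n)$ edges are longer. An $\varepsilon$-net of the points has $O(\varepsilon^{-2})=o(n)$ points, and hence $o(n)$ bars. By stability of Rips barcodes \cite{CSO}, only $o(n)$ bars of the whole set are longer than $4\varepsilon$. Letting the perturbation tend to zero, all but $o(n)$ bars of the rounded sample have both endpoints at most $6\varepsilon$.

Every finite endpoint is $\delta\sqrt k$ for an integer $k=O(\delta^{-2})$. There are $O((\varepsilon/\delta)^4)=o(n)$ possible bars with endpoints at most $6\varepsilon$. Therefore, with probability tending to one, the barcode lies in a fixed set of size $\exp(o(n\log n))$.

A given configuration of at least $cn$ points has $O(\delta^{-4})$ congruent copies in the relevant bounded part of the grid. Each copy is contained in the rounded sample with probability at most
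\[
(n\delta^2\|f\|_\infty)^{cn}=\exp\bigl(-(c(2\gamma-1)+o(1))\,n\log n\bigr).
\]
A union bound over the barcodes and the copies finishes the proof.
\end{proof}

\subsection{The line}

\begin{prop}\label{prop:line}
There are Lipschitz densities $f,g$ on $\R$, positive exactly on the same bounded interval, with $\beta_0^\tau(f)\ne\beta_0^\tau(g)$ for small $\tau$, and with the following property. For any $0<\delta_n\le1/n$, the laws of the barcodes of their samples rounded to $\delta_n\Z$ are at total variation distance $o(1)$. Hence no estimator of $\beta^\tau_0$ based on these barcodes is consistent for both densities.
\end{prop}

\begin{proof}
Up to normalization, let $f$ interpolate linearly the values
\[
0,\ 3,\ 3,\ 6,\ 1,\ 4,\ 3,\ 3,\ 2,\ 5,\ 0
\]
at $0,1,\dots,10$. Let $I=[\frac32,\frac{13}2]$, and put $g(x)=f(8-x)$ on $I$ and $g=f$ elsewhere. The two densities agree outside $[2,6]$. Before normalization, the finite bars of $f$ run from level $4$ to $2$ and from $5$ to $1$. Those of $g$ run from $5$ to $2$ and from $4$ to $1$.

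On the line, either barcode of a point cloud is determined by the multiset of its gaps. Let $a$ and $a'$ be the least and greatest rounded points in $I$. In the sample from $f$, reflect the points strictly between them by $x\mapsto a+a'-x$. This preserves the grid and the multiset of gaps.

With probability tending to one, $a$ and $a'$ are within $n^{-3/4}$ of the ends of $I$. On this event, the indices and positions of the points outside $(a,a')$ have the same distribution under $f$ and $g$. Condition on them. The remaining points are independent and identically distributed, both in the reflected sample from $f$ and in the sample from $g$. The ratio of their probability mass functions is $1+O(n^{-3/4})$, because $f$ is Lipschitz and bounded below on $I$. The squared Hellinger distance between the two product laws is therefore $O(n\cdot n^{-3/2})$, which tends to zero.
\end{proof}

\end{document}
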